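# The Weakest Constraint Qualification for Stable Homotopy Methods for Multiobjective Programs with Analytic Constraints under the Normal Cone Condition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study how far the constraint qualification can be weakened in globally convergent homotopy methods for a multiobjective programming problem whose feasible set is compact and satisfies the normal cone condition. The decisive condition is that Guignard's qualification holds at every feasible point and that the cone generated by the active gradients has a closed graph over the feasible set. It is strictly weaker than the Mangasarian-Fromovitz qualification, the local error bound and the cone-continuity property. Under this condition, for $C^1$ constraints and $C^3$ objectives, there is a homotopy in the original variables whose path leads from almost every starting point to Karush-Kuhn-Tucker points. Its auxiliary maps depend only on the feasible set, but are not given in closed form. Conversely, if the constraints are real analytic and the condition fails, there is no homotopy method of nonzero degree, in any number of variables, whose convergence is stable under perturbation of the objective. In particular, the Abadie and Kuhn-Tucker qualifications do not suffice for such methods.

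**Keywords:** Multiobjective Programming Problem; Homotopy Method; KKT Condition; Constraint Qualification; Normal Cone Condition; Retraction

## 1. Introduction

Throughout, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the Euclidean inner product and norm, and $C^\circ$ is the polar of a cone $C$. We write $\Lambda^{++}$ for the set of vectors in $\mathbb R^p$ whose entries are positive and sum to one.

Our subject is the multiobjective programming problem (MOP)

$$\min f(x)\quad \text{s.t.}\quad g(x)\leqq 0,\ \ h(x)=0,$$

where $f:\mathbb R^n\to\mathbb R^p$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^s$ are at least continuously differentiable. Put

$$X=\{x: g(x)\leqq0,\ h(x)=0\},\qquad \delta(z)=\operatorname{dist}(z,X),\qquad I(x)=\{i:g_i(x)=0\},$$

$$K(x)=\Big\{\sum_{i\in I(x)}u_i\nabla g_i(x)+\sum_{j=1}^s v_j\nabla h_j(x):\ u_i\ge0,\ v_j\in\mathbb R\Big\},$$

$$\mathcal G=\{(x,\xi):x\in X,\ \xi\in K(x)\}.$$

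A point $x\in X$ is a Karush-Kuhn-Tucker (KKT) point of (MOP) if

$$-\nabla f(x)^{\mathrm T}\lambda\in K(x)\quad\text{for some }\lambda\in\mathbb R^p_+\setminus\{0\}.\tag{1}$$

Probability-one homotopy methods go back to Kellogg, Li and Yorke (Ref. [1]) and to Chow, Mallet-Paret and Yorke (Ref. [2]). In 1996 and 1997, the combined homotopy interior point method was developed for convex programs (see Ref. [3]) and for nonconvex programs satisfying a normal cone condition (see Ref. [4]). Watson gave a general theory of such homotopies for nonlinear programming (see Ref. [5]). In 2003, Lin, Zhu and Sheng treated convex multiobjective programs (see Ref. [6]). In 2008, Song and Yao treated (MOP) under linear independence of the active gradients (see Ref. [7]), and in 2013 they replaced that assumption by the Mangasarian-Fromovitz constraint qualification (see Ref. [8]).

To state their result, recall the Fréchet normal cone

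$$\hat N(x)=\{\xi:\ \langle \xi,x'-x\rangle\le o(|x'-x|)\ \text{as}\ x'\to x,\ x'\in X\}.$$

The limiting normal cone $N(x)$ is defined by closing the graph of $\hat N$. The Clarke tangent and normal cones are

$$T(x)=\{d:\ \delta(x'+td)/t\to0\ \text{as}\ t\downarrow0,\ x'\to x,\ x'\in X\},\qquad \bar N(x)=T(x)^\circ .$$

The cone $\bar N(x)$ is the closed convex hull of $N(x)$, and (see Ref. [9], Chapter 6)

$$K(x)\subset\hat N(x)\subset N(x)\subset\bar N(x).\tag{2}$$

The assumptions of Ref. [8] are:

(A1) $\{x:g(x)<0,\ h(x)=0\}$ is nonempty and bounded;

(A2) the Mangasarian-Fromovitz constraint qualification (MFCQ) holds on $X$;

(A3) (normal cone condition) $(x+\hat N(x))\cap X=\{x\}$ for every $x\in X$.

**Theorem 1.1** (Yao and Song, Ref. [8]) *For smooth data satisfying* (A1), (A2) *and* (A3), *the combined homotopy has a bounded smooth path from almost every interior starting point, and the limit points of this path give KKT points of* (MOP).

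Other work has relaxed (A3) by means of auxiliary maps (see Ref. [10]), and the recent framework of Ref. [11] again assumes linear independence. Theorem 1.1 raises the question of how much constraint qualification a homotopy method needs at all.

Two neighbouring questions have known answers. Guignard's condition $\hat N(x)=K(x)$ is the weakest one under which local minimizers are KKT points (see Ref. [12]). The cone-continuity property is the weakest one under which limits of approximate KKT sequences are KKT points (see Ref. [13]). To our knowledge, no necessary and sufficient qualification has been given for homotopy methods.

In this paper we give one, for compact feasible sets satisfying (A3). It is the condition that $N(x)=K(x)$ on $X$. Sufficiency holds for all $C^1$ constraints. Necessity holds for the stable methods of Definition 2.6, under a semismoothness assumption that all real analytic constraints satisfy.

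Under this condition the multipliers may be unbounded and there may be no strictly feasible point, so the argument of Ref. [8] is not available. We replace it by a geometric theorem. If a compact set satisfies the normal cone condition with Clarke cones, then $\mathbb R^n$ retracts onto it by a map that moves each point by at most a constant times its distance from the set. Sets with such retractions are among the $\mathcal L$-retracts of Ben-El-Mechaiekh and Kryszewski (Ref. [14]). The idea of finding equilibria on them by combining the retraction with a short tangential step is also due to those authors.

Section 2 proves the retraction theorem, the convergence theorem and its converse, in this order, and ends with two examples.

## 2. Main Results

We replace (A1) and (A2) by the following conditions.

(A1′) $X$ is nonempty and bounded.

(A2\*) $\hat N(x)=K(x)$ for every $x\in X$, and $\mathcal G$ is closed.

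Condition (A2\*) is equivalent to $N(x)=K(x)$ on $X$. Since $K(x)$ is closed and convex, all four cones in (2) then coincide. It also follows that $T(x)=K(x)^\circ$, which gives Abadie's qualification. The inclusion $N(x)\subset K(x)$ is a known consequence of the local error bound (see Ref. [15]), of the cone-continuity property (see Ref. [13]), and hence of MFCQ.

We begin with smooth fields that are almost tangent to $X$.

**Lemma 2.1** *Let $\varepsilon>0$, and let $Q\subset X\times\mathbb R^n$ be compact, with $\xi\notin\bar N(x)$ for all $(x,\xi)\in Q$. There are a bounded $C^\infty$ map $\tau:\mathbb R^{2n}\to\mathbb R^n$ and a number $t_0\in(0,1]$ such that, whenever $|z-w|\le t_0$,*

$$\delta(w+t\tau(z,\xi))\le\delta(w)+\varepsilon t\quad\text{for all }\xi\in\mathbb R^n,\ 0\le t\le t_0,\tag{3}$$

$$\langle\tau(z,\xi),\xi\rangle\ge1\quad\text{if }(w,\xi)\in Q.\tag{4}$$

**Proof:** If $Q$ is empty, take $\tau=0$. Otherwise, for each $(x_i,\xi_i)\in Q$ choose $d_i\in T(x_i)$ with $\langle d_i,\xi_i\rangle=2$. If $x'$ is a point of $X$ nearest to $w$, then $\delta(w+td_i)\le\delta(w)+\delta(x'+td_i)$. Hence there is $\rho_i\in(0,1]$ such that

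$$\delta(w+td_i)\le\delta(w)+\varepsilon t\quad\text{for }|w-x_i|<3\rho_i,\ 0\le t\le\rho_i,\tag{5}$$

and such that $\langle d_i,\xi\rangle\ge1$ for $|\xi-\xi_i|<\rho_i$.

Finitely many of the sets $\{(z,\xi):|z-x_i|<\rho_i,\ |\xi-\xi_i|<\rho_i\}$ cover $Q$. Take smooth functions $\theta_i\ge0$ supported in these sets, with $\sum\theta_i\le1$ everywhere and $\sum\theta_i=1$ near $Q$. Put $\tau=\sum\theta_id_i$. Then (4) holds for small $t_0$.

Require also $t_0(1+\max|d_i|)\le\min\rho_i$. Pass from $w$ to $w+t\tau(z,\xi)$ by adding the vectors $t\theta_i(z,\xi)d_i$ one at a time. If $\theta_i(z,\xi)>0$, every intermediate point is at distance less than $3\rho_i$ from $x_i$. Adding the inequalities (5) gives (3). ∎

**Theorem 2.2** (*Retraction*) *Let $X\subset\mathbb R^n$ be any nonempty compact set such that $(x+\bar N(x))\cap X=\{x\}$ for all $x\in X$. Then there is a continuous map $r:\mathbb R^n\to X$ with*

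$$|z-r(z)|\le L\,\delta(z)\quad\text{for all }z\in\mathbb R^n,\tag{6}$$

*where $L$ depends only on $n$.*

**Proof:** We prove the following statement by induction on $k\ge0$.

$(P_k)$ If $\Delta$ is a $(k+1)$-simplex, every continuous $\varphi:\partial\Delta\to X$ extends to a continuous map $\Delta\to X$ whose image has diameter at most $14\operatorname{diam}\varphi(\partial\Delta)$.

Assume $(P_0),\dots,(P_{k-1})$. For $k=0$ nothing is assumed.

**1) Moving a $k$-dimensional complex into $X$.** We use the classical extension over skeleta (see Ref. [16]). Suppose that a continuous map into $X$ is given on the vertices and on a subcomplex of a locally finite complex of dimension at most $k$. Extend it over the remaining simplices, in order of dimension, by $(P_0),\dots,(P_{k-1})$. Any two facets of a simplex of dimension at least two intersect. Induction on the dimension of the faces therefore shows:

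(\*) If the initially given values on a simplex form a set of diameter at most $b$, then the image of that simplex has diameter at most $28^kb$.

Now let $\Sigma$ be a finite complex of dimension at most $k$, with a subcomplex $\Sigma_0$. Let $\psi:\Sigma\to\mathbb R^n$ be continuous, with $\psi(\Sigma_0)\subset X$ and $\delta(\psi)\le\eta$, where $\eta>0$. Subdivide $\Sigma$ until the image of each simplex has diameter at most $\eta$. Keep $\psi$ on $\Sigma_0$, send every other vertex $w$ to a point of $X$ nearest to $\psi(w)$, and extend. By (\*) with $b=3\eta$, we obtain a continuous map $\psi':\Sigma\to X$ with

$$\psi'=\psi\ \text{on }\Sigma_0,\qquad|\psi'-\psi|\le a\eta,\qquad a=3\cdot28^k+2.\tag{7}$$

**2) Filling a sphere close to $X$.** Let $\varphi:\partial\Delta\to X$ have an image of diameter $D>0$. Choose $y$ in this image and let $0<\eta<D$. We claim that $\varphi$ has a continuous extension $\Phi:\Delta\to\mathbb R^n$ with

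$$\delta(\Phi)\le\eta,\qquad|\Phi-y|\le D.\tag{8}$$

By the hypothesis on $\bar N$, Lemma 2.1 applies to

$$Q=\{(x,y-x):x\in X,\ |x-y|\ge\eta/2\},\qquad\varepsilon=\frac1{2aD}.$$

Put $v(x)=\tau(x,y-x)$ and $M=\sup|v|+1/(2D)$. Fix $t\in(0,t_0]$ with $Mt\le\eta/2$ and $M^2t\le1/2$.

Let $\psi:\partial\Delta\to X$ be continuous, with $\rho=\max|\psi-y|\le D$. By (3), the map $\psi+tv(\psi)$ stays within $\varepsilon t$ of $X$. By (7), there is a continuous $\psi':\partial\Delta\to X$ with

$$|\psi'-\psi-tv(\psi)|\le\frac t{2D},\qquad\text{and hence}\qquad|\psi'-\psi|\le Mt.$$

Where $|\psi-y|\ge\eta/2$, inequality (4) gives

$$|\psi'-y|^2\le|\psi-y|^2-2t+t+M^2t^2\le\rho^2-t/2 .$$

At the other points, $|\psi'-y|\le\eta$. Thus $\max|\psi'-y|^2\le\max\{\rho^2-t/2,\eta^2\}$.

Start with $\psi=\varphi$ and repeat this step with the same $t$. After finitely many steps the map lies within $\eta$ of $y$. Join consecutive maps by straight segments, and join the last one to the constant $y$ in the same way. These segments stay in the ball $|z-y|\le D$ and within $\eta$ of $X$. This proves (8).

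**3) Filling a sphere inside $X$.** Apply 2) with $\eta=D/(4a+2)$. Triangulate $\Delta$ so that the $\Phi$-image of each simplex has diameter at most $\eta$. Apply (7) to the $k$-skeleton, with $\Sigma_0=\partial\Delta$. This extends $\varphi$ to a map of the $k$-skeleton into $X$ with two properties:

- all its values lie within $2D$ of $y$;
- the image of the boundary of each new $(k+1)$-simplex has diameter at most $(2a+1)\eta=D/2$.

If $D=0$, the constant extension has these properties.

Repeat the construction inside each new simplex, and continue indefinitely. Values already assigned are never changed, so the subdivisions of adjacent simplices need not match. For a simplex $\Delta'$ of generation $j$, the image of $\partial\Delta'$ has diameter at most $2^{-j}D$. Let $y_{\Delta'}$ be the point of this image chosen for the next step.

Define a continuous map $\Phi_j:\Delta\to\mathbb R^n$ as follows. On each $\Delta'$ of generation $j$, send the barycentre to $y_{\Delta'}$, and interpolate linearly along rays to the boundary values. On $\Delta'$ we have

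$$|\Phi_j-y_{\Delta'}|\le2^{-j}D,\qquad|\Phi_{j+1}-y_{\Delta'}|\le2\cdot2^{-j}D.$$

Hence $\delta(\Phi_j)\le2^{-j}D$ and $|\Phi_{j+1}-\Phi_j|\le3\cdot2^{-j}D$. The maps $\Phi_j$ converge uniformly to an extension of $\varphi$ whose values lie in $X$ and within $7D$ of $y$. This proves $(P_k)$ and completes the induction.

**4) The retraction.** Take a locally finite triangulation of $\mathbb R^n\setminus X$ in which every simplex $\Delta$ satisfies $\operatorname{diam}\Delta\le m_\Delta:=\min_\Delta\delta$. Send each vertex to a nearest point of $X$ and extend over the skeleta. Call the resulting map $r$.

On $\Delta$ we have $\delta\le2m_\Delta$, so (\*) applies with $k=n$ and $b=5m_\Delta$. For $z\in\Delta$, comparison with a vertex gives

$$|z-r(z)|\le(3+5\cdot28^n)\,m_\Delta\le(3+5\cdot28^n)\,\delta(z).$$

Put $r(z)=z$ on $X$. Then (6) holds, and it implies continuity at the points of $X$. ∎

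We now combine the fields of Lemma 2.1 into one family.

**Lemma 2.3** *Suppose that* (A1′) *and* (A2\*) *hold. There are a $C^\infty$ map $\tau:\mathbb R^{2n}\times(0,1]\to\mathbb R^n$ and a nondecreasing $C^\infty$ function $t:(0,1]\to(0,1]$, with $t(\mu)|\tau(z,\xi,\mu)|\le1$, that have the following property. If $x\in X$ and $|z-x|\le t(\mu)(1+|\tau(z,\xi,\mu)|)$, then*

$$\delta\big(x+t(\mu)\tau(z,\xi,\mu)\big)\le2\mu\,t(\mu),\tag{9}$$

$$\langle\tau(z,\xi,\mu),\xi\rangle\ge1\quad\text{if }|\xi|\le\frac1{2\mu}\text{ and }\operatorname{dist}((x,\xi),\mathcal G)\ge2\mu.\tag{10}$$

**Proof:** For $j=1,2,\dots$, put

$$Q_j=\{(x,\xi):x\in X,\ |\xi|\le j,\ \operatorname{dist}((x,\xi),\mathcal G)\ge1/j\}.$$

Since $\mathcal G$ is the graph of $\bar N$, Lemma 2.1 applies to $Q_j$ with $\varepsilon=1/j$. Denote the resulting map and number by $\tau_j$ and $t_j$. Let $M_j$ bound $|\tau_j|$ and $|\tau_{j+1}|$.

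For $1/(j+1)\le\mu\le1/j$, set

$$\tau=\chi_j(\mu)\tau_j+(1-\chi_j(\mu))\tau_{j+1}.$$

Here $\chi_j$ is smooth, takes values in $[0,1]$, equals $1$ near $1/j$ and equals $0$ near $1/(j+1)$. Choose $t$ so that $2(1+M_j)t(\mu)\le\min\{t_j,t_{j+1}\}$ on each of these intervals.

Both $x$ and $x+t(\mu)\chi_j(\mu)\tau_j(z,\xi)$ then lie within $\min\{t_j,t_{j+1}\}$ of $z$. Two applications of (3) bound the left side of (9) by $t(\mu)/j\le2\mu t(\mu)$. Under the conditions in (10) we have $(x,\xi)\in Q_j\subset Q_{j+1}$, so (10) follows from (4). ∎

Suppose now that (A1′), (A2\*) and (A3) hold. Then $\hat N=\bar N$, so Theorem 2.2 provides a retraction $r$. By smooth approximation of continuous maps, choose a $C^\infty$ map $R:\mathbb R^n\times(0,1]\to\mathbb R^n$ with $|R(x,\mu)-r(x)|\le\mu t(\mu)$. Put

$$G(x,\mu,\xi)=R(x,\mu)+t(\mu)\tau(x,\xi,\mu),\qquad\sigma(\mu)=\mu t(\mu)/t(1),$$

$$H_{x^0}(x,\mu,\xi)=(1-\sigma(\mu))\big(x-G(x,\mu,\xi)\big)+\sigma(\mu)(x-x^0).$$

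The maps $G$ and $\sigma$ depend only on $X$. We have $0<\sigma\le1$ and $\sigma(1)=1$. Given $x^0\in\mathbb R^n$ and $\lambda^0\in\Lambda^{++}$, our homotopy for (MOP) is

$$H_{x^0}\big(x,\mu,-\nabla f(x)^{\mathrm T}\lambda^0\big)=0,\qquad(x,\mu)\in\mathbb R^n\times(0,1].\tag{11}$$

**Theorem 2.4** (*Boundedness*) *Suppose that* (A1′), (A2\*) *and* (A3) *hold, and fix $x^0$. The $x$-components of all zeros of $H_{x^0}$ form a bounded set. If $H_{x^0}(x^k,\mu_k,\xi^k)=0$, $\mu_k\to0$ and $(x^k,\xi^k)\to(x^*,\xi^*)$, then $(x^*,\xi^*)\in\mathcal G$.*

**Proof:** At a zero we have $x=(1-\sigma)G+\sigma x^0$. Since $G$ is bounded, the first assertion follows.

Write $y^k=r(x^k)$, $s_k=t(\mu_k)$ and $\tau^k=\tau(x^k,\xi^k,\mu_k)$. The equation becomes

$$x^k=y^k+s_k\tau^k+e^k,\qquad|e^k|\le C\mu_ks_k,\tag{12}$$

with $C$ independent of $k$. For large $k$ we have $C\mu_k\le1$, so Lemma 2.3 applies with $x=y^k$ and $z=x^k$. From (9) and (12) we get $\delta(x^k)\le(2+C)\mu_ks_k$. By (6),

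$$|x^k-y^k|\le L(2+C)\mu_ks_k .$$

In particular, $y^k\to x^*$. Substituting this bound in (12) and dividing by $s_k$ gives

$$|\tau^k|\le\big(L(2+C)+C\big)\mu_k\to0 .$$

Thus $\langle\tau^k,\xi^k\rangle<1$ and $|\xi^k|\le1/(2\mu_k)$ for large $k$. By (10), $\operatorname{dist}((y^k,\xi^k),\mathcal G)<2\mu_k$. Since $\mathcal G$ is closed, it contains $(x^*,\xi^*)$. ∎

**Theorem 2.5** (*Convergence of the method*) *Suppose that $g$ and $h$ are $C^1$, that $f$ is $C^3$, and that* (A1′), (A2\*) *and* (A3) *hold. For every $\lambda^0\in\Lambda^{++}$ and almost every $x^0\in\mathbb R^n$, the solution set of* (11) *contains a bounded $C^2$ curve $\Gamma$ that starts at $(x^0,1)$ and along which $\mu\to0$. The set of limit points of $x$ along $\Gamma$ is nonempty, and each of them is a KKT point of* (MOP) *with $\lambda=\lambda^0$.*

**Proof:** The left side of (11) is $C^2$ in $(x^0,x,\mu)$. Its derivative with respect to $x^0$ is $-\sigma(\mu)I$, which is invertible. There are $n+1$ unknowns and $n$ equations, so the parametrized Sard theorem (see Ref. [2]) applies. For almost every $x^0$, zero is therefore a regular value on $\mathbb R^n\times(0,1)$.

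At $\mu=1$ the equation reads $x-x^0=0$. Hence the solution set is a one-dimensional $C^2$ manifold, closed in $\mathbb R^n\times(0,1]$, whose only boundary point is $(x^0,1)$. The component $\Gamma$ of this point is diffeomorphic to $[0,\infty)$.

By Theorem 2.4, $\Gamma$ is bounded. For each $\mu_0>0$, its part with $\mu\ge\mu_0$ is then compact, so $\mu\to0$ along $\Gamma$. The second assertion of Theorem 2.4 gives (1) at every limit point. ∎

The curve $\Gamma$ need not be feasible, but $r$ maps its $x$-component to a continuous feasible path with the same limit points.

For the converse we must say what a homotopy method is. We only ask it to handle linear objectives. For $c\in\mathbb R^n$, let $f^c$ have all $p$ components equal to $-\langle c,x\rangle$. Then $x$ is a KKT point for $f^c$ exactly when $(x,c)\in\mathcal G$.

**Definition 2.6** A *stable homotopy method* for the constraints $(g,h)$ consists of an open set $O\subset\mathbb R^q$, for some $q$, and continuous maps

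$$H:O\times(0,1]\times\mathbb R^n\to\mathbb R^q,\qquad\pi:O\times(0,1]\times\mathbb R^n\to\mathbb R^n$$

with the following properties.

(G1) For all $\mu_0\in(0,1]$ and $B>0$, the zeros $(\omega,\mu,c)$ of $H$ with $\mu\ge\mu_0$ and $|c|\le B$ form a compact set.

(G2) The Brouwer degree of $H(\cdot,1,0)$ on $O$ with respect to $0$ is nonzero.

(G3) If $H(\omega^k,\mu_k,c^k)=0$, $\mu_k\to0$ and $c^k\to c$, then a subsequence of $\pi(\omega^k,\mu_k,c^k)$ converges to a KKT point for $f^c$.

Here $\omega$ may contain multipliers and any other auxiliary variables, and $\pi$ extracts the proposed solution. The three conditions correspond to the steps of the usual convergence proofs. By (G1), paths do not escape. Condition (G2) holds, for example, if the starting system has a unique nonsingular solution. By (G3), paths end at KKT points, even if the objective carries an error that tends to zero. This last condition is automatic if $H$ and $\pi$ extend continuously to $\mu=0$, (G1) holds with $\mu_0=0$, and the zeros at $\mu=0$ give KKT points.

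We also need a one-sided form of semismoothness for sets (see Ref. [17]).

(A4) For every $x\in X$ and $\varepsilon>0$, we have $\langle\eta,x-x'\rangle\le\varepsilon|\eta||x-x'|$ for all $x'\in X$ sufficiently near $x$ and all $\eta\in\hat N(x')$.

The next lemma is a version of the semismoothness of tame functions (see Ref. [18]). We include the short proof.

**Lemma 2.7** *Condition* (A4) *holds if $X$ is definable in an o-minimal structure. In particular, it holds if $g$ and $h$ are real analytic and $X$ is bounded.*

**Proof:** We use curve selection and the monotonicity theorem (see Ref. [19]). The graph of $\hat N$ is definable. If (A4) fails for some $x$ and $\varepsilon$, there is a definable $C^1$ curve $(x(s),\eta(s))$, for small $s>0$, such that

$$x(s)\in X,\quad|x(s)-x|=s,\quad\eta(s)\in\hat N(x(s)),\quad|\eta(s)|=1,\quad\langle\eta(s),x-x(s)\rangle>\varepsilon s .$$

The quotient $(x(s)-x)/s$ has a limit $d$ as $s\downarrow0$. Each coordinate of $\dot x(s)$ has a limit in $[-\infty,\infty]$, so l'Hôpital's rule gives $\dot x(s)\to d$. Since the curve lies in $X$, we have $\langle\eta(s),\dot x(s)\rangle=0$. Hence $\langle\eta(s),x-x(s)\rangle/s\to0$, a contradiction.

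A bounded set given by finitely many real analytic constraints is definable in $\mathbb R_{\rm an}$. ∎

**Theorem 2.8** (*Necessity*) *Suppose that* (A1′), (A3) *and* (A4) *hold. If a stable homotopy method for $(g,h)$ exists, then* (A2\*) *holds.*

**Proof:** Let $E$ be the set of all limits of sequences $(\pi(\omega^k,\mu_k,c^k),c^k)$ with $H(\omega^k,\mu_k,c^k)=0$ and $\mu_k\to0$. A diagonal argument shows that $E$ is closed. By (G3), $E\subset\mathcal G$.

**1) The set $E$ meets the graph of every bounded continuous map $F:\mathbb R^n\to\mathbb R^n$.** For $\theta\in[0,1]$, consider the system

$$H(\omega,\mu,c)=0,\qquad c-\theta F(\pi(\omega,\mu,c))=0\tag{13}$$

in the unknowns $(\omega,c)\in O\times\mathbb R^n$. Its solutions satisfy $|c|\le\sup|F|$. By (G1), they form a compact set as $(\theta,\mu)$ ranges over $[0,1]\times[\mu_0,1]$. The degree of (13) is therefore independent of $(\theta,\mu)$.

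At $\theta=0$ and $\mu=1$, this degree equals that of $H(\cdot,1,0)$, which is nonzero. Thus (13) has a solution with $\theta=1$ for every $\mu\in(0,1]$. Let $\mu\to0$, pass to a subsequence on which $c$ converges, and apply (G3). We obtain a point $(y,F(y))\in E$.

**2) The set $E$ contains every pair $(x,\xi)$ with $x\in X$ and $0\ne\xi\in\hat N(x)$.** Put $z^k=x+\xi/k$. By (A3), $z^k\notin X$. Apply 1) to

$$F_k(y)=|\xi|\,\frac{z^k-y}{\max\{|z^k-y|,\ \delta(z^k)\}} .$$

This gives points $(x^k,\eta^k)\in E$ with

$$\eta^k=|\xi|\,\frac{w^k}{|w^k|},\qquad w^k=z^k-x^k\in\hat N(x^k).$$

Along a subsequence, $(x^k,\eta^k)\to(x^*,\eta^*)\in E$. If $x^*\ne x$, then $\eta^*$ is a positive multiple of $x-x^*$. Since $\eta^*\in K(x^*)\subset\hat N(x^*)$, this contradicts (A3). Therefore $v^k=x^k-x\to0$.

Let $\varepsilon\in(0,1)$. We have $v^k=\xi/k-w^k$. For large $k$, the definition of $\hat N(x)$ and condition (A4) give

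$$|v^k|^2=\tfrac1k\langle\xi,v^k\rangle+\langle w^k,x-x^k\rangle\le\varepsilon\big(\tfrac1k+|w^k|\big)|v^k| .$$

Since $|w^k|\le|\xi|/k+|v^k|$, it follows that

$$k|v^k|\le\frac{\varepsilon(1+|\xi|)}{1-\varepsilon}.$$

As $\varepsilon$ is arbitrary, $kv^k\to0$ and $kw^k\to\xi$. Hence $\eta^*=\xi$, and $(x,\xi)\in E$.

Since $E$ is closed, it contains every $(x,\xi)$ with $0\ne\xi\in N(x)$. From $E\subset\mathcal G$ we conclude that $N(x)\subset K(x)$ on $X$, which is (A2\*). ∎

We can now state the main result.

**Theorem 2.9** (*The weakest constraint qualification*) *Suppose that* (A1′) *and* (A3) *hold. Suppose also that $g$ and $h$ are real analytic or, more generally, that they are $C^1$ and* (A4) *holds. Then a stable homotopy method for $(g,h)$ exists if and only if* (A2\*) *holds. In that case* (11) *is such a method, and it converges in the sense of Theorem 2.5 for every $C^3$ objective.*

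**Proof:** Necessity is Theorem 2.8. If (A2\*) holds, take $O=\mathbb R^n$, $H=H_{x^0}$ and $\pi(x,\mu,c)=x$. This is (11) for $f=f^c$. Theorem 2.4 gives (G1) and (G3), and (G2) holds because $H_{x^0}(x,1,0)=x-x^0$. The last assertion is Theorem 2.5. ∎

Two polynomial examples separate (A2\*) from the familiar qualifications on either side of it.

**Example 2.10** (*The error bound and cone continuity are not needed*) In $\mathbb R^2$, take

$$g_1=x_2(x_1^2+x_2^2),\qquad g_2=x_2-x_1^2,\qquad g_3=x_1^2+x_2^2-1 .$$

Then $X$ is the lower half of the unit disc. It is convex, so (A3) holds. The outward normal $(0,1)$ of the straight edge is generated by $\nabla g_1=(0,x_1^2)$ when $x_1\ne0$, and by $\nabla g_2$ at the origin. The normals of the arc are generated by $\nabla g_3$. Thus $K=N$ on $X$, and Theorem 2.5 applies.

The point $(s,s^2)$ has distance $s^2$ from $X$ for small $s$, while its constraint violation is $s^4+s^6$. So the local error bound fails at the origin.

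The cone-continuity property at the origin requires every limit, as $x\to0$, of nonnegative combinations of $\nabla g_1(x)$ and $\nabla g_2(x)$ to lie in $K(0)$. It fails because $\nabla g_1(s,s)=2s^2(1,2)$. Moreover, the multiplier representing $(0,1)$ at $(s,0)$ is $s^{-2}$, which is unbounded.

**Example 2.11** (*The Abadie and Kuhn-Tucker qualifications are not enough*) In $\mathbb R^3$, take the five linear constraints that define $P=\{|x_1|\le1,\ |x_2|\le1,\ x_3\ge-1\}$, together with

$$g_1=4x_3(x_1^4+x_2^2)-x_1^6,\qquad g_2=x_3-x_1^2-x_2^2 .$$

Then (A1) holds, and

$$X=\{x\in P:x_3\le\phi(x_1,x_2)\},\qquad\phi=\frac{x_1^6}{4(x_1^4+x_2^2)},\quad\phi(0,0)=0 .$$

We have $0\le\phi\le x_1^2/4$, so $\phi$ is differentiable at the origin with zero gradient. Elsewhere, put $\kappa=x_1^4/(x_1^4+x_2^2)\in[0,1]$. Then

$$\partial_1\phi=\tfrac14x_1\kappa(6-4\kappa),\qquad\partial_2\phi=-\frac\kappa4\cdot\frac{2x_1^2x_2}{x_1^4+x_2^2}.$$

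On the square these derivatives are bounded by $9/16$ and $1/4$. Hence $\phi$ has Lipschitz constant less than $1$ there.

Off the $x_3$-axis, $g_2$ is inactive and the active gradients are linearly independent. On the negative $x_3$-axis, $\nabla g_1=0$, $g_2$ is inactive, and $X$ coincides locally with $P$. At the origin, $K(0)=\mathbb R_+(0,0,1)$, and every direction $d$ with $d_3\le0$ is feasible. So at every point, each direction of the linearized cone is tangent to a feasible arc. The Kuhn-Tucker, Abadie and Guignard qualifications therefore hold everywhere.

To check (A3), let $\xi\in\hat N(x)=K(x)$ and $x+\xi\in X$. Write

$$\xi=u\,(-\partial_1\phi,-\partial_2\phi,1)+\zeta,$$

where $\zeta$ is normal to $P$ at $x$, $u\ge0$, and $u=0$ unless $x_3=\phi(x_1,x_2)$. If $u=0$, convexity of $P$ gives $\xi=0$.

If $u>0$, then $\xi_3=u$. For $i=1,2$, the condition $x+\xi\in P$ gives $\zeta_i\xi_i\le0$, and hence $|\xi_i|\le u|\partial_i\phi|$. Consequently

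$$\phi(x_1+\xi_1,x_2+\xi_2)<\phi(x_1,x_2)+u=x_3+\xi_3,$$

which contradicts $x+\xi\in X$. Thus (A3) holds.

Finally, along the curve $x_2=x_1^2$ the normals $(-\partial_1\phi,-\partial_2\phi,1)$ tend to $(0,1/8,1)\notin K(0)$. So (A2\*) fails, and by Theorem 2.9 these constraints admit no stable homotopy method.

For analytic constraints with a compact feasible set satisfying the normal cone condition, MFCQ can thus be weakened to (A2\*), and for stable homotopy methods it can be weakened no further. The necessity statement does not cover other kinds of algorithms. For instance, projected gradient descent with exact projections accumulates at Fréchet stationary points (see Ref. [20]), and so needs only Guignard's condition. The sufficiency statement is an existence theorem. It does not assert that the interior homotopy of Ref. [8] converges under (A2\*), and it gives no bound on the cost of constructing $G$. We do not know whether (A4) can be removed from Theorem 2.8.

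## REFERENCES

[1] R. B. Kellogg, T. Y. Li and J. A. Yorke, "A Constructive Proof of the Brouwer Fixed-Point Theorem and Computational Results," *SIAM Journal on Numerical Analysis*, Vol. 13, 1976, pp. 473-483.

[2] S. N. Chow, J. Mallet-Paret and J. A. Yorke, "Finding Zeros of Maps: Homotopy Methods That Are Constructive with Probability One," *Mathematics of Computation*, Vol. 32, 1978, pp. 887-899.

[3] Z. H. Lin, B. Yu and G. C. Feng, "A Combined Homotopy Interior Point Method for Convex Nonlinear Programming," *Applied Mathematics and Computation*, Vol. 84, 1997, pp. 193-211.

[4] Z. H. Lin, Y. Li and B. Yu, "A Combined Homotopy Interior Point Method for General Nonlinear Programming Problems," *Applied Mathematics and Computation*, Vol. 80, 1996, pp. 209-224.

[5] L. T. Watson, "Theory of Globally Convergent Probability-One Homotopies for Nonlinear Programming," *SIAM Journal on Optimization*, Vol. 11, 2000, pp. 761-780.

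[6] Z. H. Lin, D. L. Zhu and Z. P. Sheng, "Finding a Minimal Efficient Solution of a Convex Multiobjective Program," *Journal of Optimization Theory and Applications*, Vol. 118, 2003, pp. 587-600.

[7] W. Song and G. M. Yao, "Homotopy Method for a General Multiobjective Programming Problem," *Journal of Optimization Theory and Applications*, Vol. 138, 2008, pp. 139-153.

[8] G. M. Yao and W. Song, "A Weaker Constraint Qualification of Globally Convergent Homotopy Method for a Multiobjective Programming Problem," *Applied Mathematics*, Vol. 4, 2013.

[9] R. T. Rockafellar and R. J.-B. Wets, "Variational Analysis," Springer, Berlin, 1998.

[10] X. Zhao, S. G. Zhang, Y. T. Yang and Q. H. Liu, "Homotopy Method for a General Multiobjective Programming Problem under Generalized Quasinormal Cone Condition," *Abstract and Applied Analysis*, Vol. 2012, 2012, Article ID: 591612.

[11] O. Ogunleye, G. Yao, J. Zhang and M. Bui, "A Homotopy Continuation Framework for Constrained Multiobjective Optimization," arXiv:2605.00003, 2026.

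[12] F. J. Gould and J. W. Tolle, "A Necessary and Sufficient Qualification for Constrained Optimization," *SIAM Journal on Applied Mathematics*, Vol. 20, 1971, pp. 164-172.

[13] R. Andreani, J. M. Martínez, A. Ramos and P. J. S. Silva, "A Cone-Continuity Constraint Qualification and Algorithmic Consequences," *SIAM Journal on Optimization*, Vol. 26, 2016, pp. 96-110.

[14] H. Ben-El-Mechaiekh and W. Kryszewski, "Equilibria of Set-Valued Maps on Nonconvex Domains," *Transactions of the American Mathematical Society*, Vol. 349, 1997, pp. 4159-4179.

[15] R. Henrion, A. Jourani and J. Outrata, "On the Calmness of a Class of Multifunctions," *SIAM Journal on Optimization*, Vol. 13, 2002, pp. 603-618.

[16] S. T. Hu, "Theory of Retracts," Wayne State University Press, Detroit, 1965.

[17] H. Gfrerer and J. V. Outrata, "On a Semismooth\* Newton Method for Solving Generalized Equations," *SIAM Journal on Optimization*, Vol. 31, 2021, pp. 489-517.

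[18] J. Bolte, A. Daniilidis and A. Lewis, "Tame Functions Are Semismooth," *Mathematical Programming*, Vol. 117, 2009, pp. 5-19.

[19] L. van den Dries and C. Miller, "Geometric Categories and o-Minimal Structures," *Duke Mathematical Journal*, Vol. 84, 1996, pp. 497-540.

[20] G. Olikier and I. Waldspurger, "Projected Gradient Descent Accumulates at Bouligand Stationary Points," *SIAM Journal on Optimization*, Vol. 35, 2025.
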